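# Small Storage, Small-Set Expansion, and the Limits of Storage Placement in Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how far the guarantees of Qin, Yang, and Rajagopal for placing discrete storage devices in a dc power network can be improved. Their small storage test computes a scale factor κ and asks whether κ ≤ 1. We show that this number governs approximability when submodularity is not assumed. With one device type, ranking the buses by locational marginal value achieves the ratio α(κ), equal to 1 − κ/2 for κ ≤ 1 and to 1/(2κ) for κ ≥ 1. Our main result is that, for one device type and any fixed rational κ, this ratio can be beaten by a constant in randomized polynomial time if and only if a search version of the small-set expansion problem can be solved in randomized polynomial time. The ratio is also optimal under the Small-Set Expansion Hypothesis, unless P = NP. Assuming only P ≠ NP, no ratio above 1/κ is possible for κ > 1, and 1 − 1/e cannot be improved over all instances that pass the submodularity test. Verifying submodularity, which is easy for κ ≤ 1, is coNP-hard for every κ > 1. The lower bounds use meshed networks with only two time periods.**

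***Index Terms*—Approximation algorithms, computational complexity, energy storage, power system economics, small-set expansion, submodularity.**

## I. Introduction

The value of an energy storage device depends on its location and on the other devices in the network. Two devices are substitutes when they compete for the same price spread. Under congestion they can also be complements, because one may widen the spread available to the other. Choosing sites under a budget is therefore a combinatorial problem.

Qin, Yang, and Rajagopal [1] formulated this problem on top of multiperiod economic dispatch. They gave a test for submodularity of the placement value, and obtained a $(1-1/e)$-optimal placement whenever the test succeeds. The test visits every critical region of the dispatch problem. It takes one step under their *small storage condition*, which says that the new devices leave the congestion pattern unchanged. This leaves three questions. What can be guaranteed when the test fails? Can $1-1/e$ be improved when it succeeds? Can the test be made efficient beyond small storage?

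### A. Related Work

Bose and Bitar [2] expressed the marginal value of storage through locational marginal prices (LMPs). First-order information of this kind underlies the method of Yang *et al.* [3], which has an *a posteriori* bound. The guarantee in [1] rests on Sviridenko's algorithm [4]. Later studies treat greedy placement in distribution grids [5] and the placement of a single battery of unlimited capacity [6]. We know of no earlier inapproximability result for the model of [1]. Our network construction uses the known fact that LMPs obey circuit laws (see, e.g., [7]).

A second line of work concerns the limits of approximation. Feige [8] proved that $1-1/e$ is optimal for maximum coverage, and recognizing submodularity is hard for quartic pseudo-Boolean polynomials [9]. Neither result says which functions a power network can produce. The Small-Set Expansion Hypothesis is due to Raghavendra and Steurer [10] and was developed further in [11]. The closest precedent for our main result is by Gandhi and Kortsarz [12]. They showed that ranking vertices by degree gives a factor of two for minimum $k$-vertex cover, and that this is optimal under the hypothesis. Our hardness direction follows the same pattern. The converse direction needs a different argument, because dispatch Hessians have entries of both signs and need not be diagonally dominant.

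### B. Proposed Work and Its Contributions

We call an instance *$\kappa$-small* if it satisfies the small storage condition after all device capacities are divided by $\kappa$. The least such $\kappa$ is the optimal value of the linear program (18) in [1].

First, we give an elementary guarantee $\alpha(\kappa)$ for price ranking that needs no submodularity. Second, we construct two-period networks whose dispatch cost realizes a prescribed function from a large piecewise quadratic family. Third, we prove that, for one device type, improving on price ranking is *equivalent* to finding small nonexpanding sets in graphs. Fourth, we show that neither $1-1/e$ nor the range $\kappa\le1$ for efficient verification can be improved unless P = NP. Table I collects the bounds.

**TABLE I. Guarantees and limits for one device type**

| Problem | Polynomial time | Limit, already for two periods |
|---|---|---|
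| Placement, $\kappa\le1$ | Ratio $1-\kappa/2$ | Beating it is equivalent to small-set expansion search; some ratio $1-\Omega(\kappa)$ is NP-hard |
| Placement, $\kappa>1$ | Ratio $1/(2\kappa)$ | The same equivalence; $1/\kappa+\epsilon$ is NP-hard |
| Placement, test passed, $\kappa$ unrestricted | Ratio $1-1/e$ [1] | $1-1/e+\epsilon$ is NP-hard |
| Verifying submodularity | $\kappa\le1$ [1] | coNP-hard for every $\kappa>1$ |

Section II states the model. Section III describes the optimal cost functions, and Section IV derives the limits. Proofs are in Appendixes A and B.

### C. Notation

We write $\mathbf 1_S$ for the indicator vector of a set $S$. For a vector $a$ and a symmetric matrix $B$, let $a(S):=a^\top\mathbf 1_S$ and $B[S]:=\mathbf 1_S^\top B\mathbf 1_S$. Positive and negative parts are taken entrywise, so that $B=B^+-B^-$. All input data are rational, as is the constant $\kappa$.

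## II. Problem Formulation

### A. Economic Dispatch and Storage Placement

We use the model of [1], written with voltage angles. A connected network with $n$ buses operates for $T$ periods. A line $e=(i,j)$ has susceptance $\chi_e>0$ and capacity $\ell_e$, and carries the flow $\chi_e(\theta_{i,t}-\theta_{j,t})$. Given loads $d$, coefficients $Q_{i,t}>0$, and storage capacities $x\ge0$, the optimal cost is

$$
\begin{aligned}
J(x):=\min_{g,u,\theta}\ &\sum_{i,t}\left(\tfrac12Q_{i,t}g_{i,t}^2+r_{i,t}g_{i,t}\right)\\
\text{s.t. }\ &g_{i,t}+u_{i,t}-d_{i,t}=\text{net flow out of } i \text{ in period } t,\\
&|\chi_e(\theta_{i,t}-\theta_{j,t})|\le\ell_e,\qquad 0\le-\textstyle\sum_{s\le t}u_{i,s}\le x_i .
\end{aligned}
\tag{1}
$$

By the Karush–Kuhn–Tucker conditions, a feasible point is optimal if the prices $\lambda_{i,t}=Q_{i,t}g_{i,t}+r_{i,t}$ satisfy two requirements.

- **(P1)** Each storage schedule maximizes $\sum_t\lambda_{i,t}u_{i,t}$ over its own feasible set.
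- **(P2)** In each period, the numbers $\chi_e(\lambda_{j,t}-\lambda_{i,t}-\beta_{e,t})$ form a circulation for some multipliers $\beta_{e,t}$. A multiplier may be positive only if the flow is $\ell_e$, and negative only if it is $-\ell_e$.

There are $K$ device types, each with a capacity and a cost. A placement $X$ is a set of (bus, type) pairs, and it induces a capacity vector $x$. Its value is $V(X):=v(x)$, where $v(x):=J(0)-J(x)$. The goal is to maximize $V$ subject to a budget. Every induced vector lies in $\mathcal X:=[0,\bar x^{\max}]^n$, where $\bar x^{\max}$ is the sum of the $K$ capacities. When $K=1$ we scale the capacity to one, so a feasible placement is a set of at most $k$ buses.

The function $v$ is concave, nondecreasing, and piecewise quadratic [1, Lemmas 1–3]. It is quadratic on each *critical region*, that is, each polyhedron on which the line and storage congestion patterns are constant. Its gradient at zero is the vector of *locational marginal values*

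$$a=\sum_{t=1}^T\big(\lambda_{t+1}(0)-\lambda_t(0)\big)^+,\qquad\lambda_{T+1}:=0, \tag{2}$$

where $\lambda_t(0)$ are the prices without storage.

*Definition 1:* An instance is *$\kappa$-small* if $\mathcal X/\kappa$ lies in the closure of a single critical region. It is *verified* if $\nabla^2J$ is entrywise nonnegative on all full-dimensional critical regions within $\mathcal X$.

The small storage condition is the case $\kappa=1$. Verified instances are those accepted by Algorithm 1 of [1], and their value functions are submodular [1, Theorem 3].

### B. Small-Set Expansion

We represent a regular weighted graph by a symmetric stochastic matrix $P$. The expansion of a nonempty set $S$ is $1-P[S]/|S|$.

*Hypothesis 1 (Small-set expansion [10], [11]):* For every $\eta>0$ there is $\delta>0$ such that the following two cases are NP-hard to distinguish. In the first, some set containing a fraction $\delta$ of the vertices has expansion at most $\eta$. In the second, all such sets have expansion at least $1-\eta$.

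Our equivalence concerns the search version in which the size bound is part of the input.

*Definition 2:* An input to $\mathrm{SSE}(\eta)$ is a pair $(P,k)$, with the promise that some nonempty set of size at most $k$ has expansion at most $\eta$. The task is to find a nonempty set of size at most $k$ with expansion less than $1-\eta$.

## III. Structures of the Optimal Cost

### A. First-Order Analysis

We begin with the restrictions that $\kappa$ places on the value function.

*Lemma 1:* For a $\kappa$-small instance, $v(x)=a^\top x-\frac12x^\top Ax$ on $\mathcal X/\kappa$, where

$$A\succeq0,\qquad \bar x^{\max}\sum_jA_{ij}^+\le\kappa a_i\quad\text{for all } i. \tag{3}$$

Both $a$ and $A$ can be computed in polynomial time.

Define

$$\alpha(\kappa):=\max_{0\le s\le1}\left(s-\tfrac\kappa2s^2\right)=\begin{cases}1-\kappa/2,&\kappa\le1,\\ 1/(2\kappa),&\kappa\ge1.\end{cases}$$

The maximum is attained at $\tau:=\min\{1,1/\kappa\}$.

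*Theorem 1 (Price ranking):* Every $\kappa$-small instance satisfies

$$\alpha(\kappa)\,a^\top x\le v(x)\le a^\top x\qquad\text{for all }x\in\mathcal X.$$

Hence, for $K=1$, the $k$ buses with the largest $a_i$ form an $\alpha(\kappa)$-optimal placement. For general $K$, a $(1-\epsilon)\alpha(\kappa)$-optimal placement can be found in time polynomial in the input size and $1/\epsilon$.

This rule uses only the prices without storage. For $\kappa<2/e$, its guarantee exceeds $1-1/e$ whether or not $V$ is submodular.

### B. Realization by Two-Period Networks

One might hope that Kirchhoff's laws impose useful restrictions beyond (3). The next result rules this out. Given $A\succ0$, vectors $a,f_1,\dots,f_m\in\mathbb Q^N$, and compact intervals $I_1,\dots,I_m$ of positive length, let

$$\Psi(y):=\tfrac12y^\top Ay-a^\top y+\tfrac12\sum_{l=1}^m\operatorname{dist}(f_l^\top y,I_l)^2. \tag{4}$$

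We call the last $m$ terms *hinges*. Hinge $l$ is *active* when $f_l^\top y\notin I_l$.

*Theorem 2 (Exact realization):* Given $\Psi$ and $\Lambda\ge1$, one can construct in polynomial time a network with $T=2$ and $n=O(N+m)$ buses, including buses $1,\dots,N$, such that

$$v(x)=\Psi(0)-\min\{\Psi(y):0\le y_i\le x_i,\ i\le N\}\qquad\text{for all }x\in[0,\Lambda]^n. \tag{5}$$

Generation costs are the same in both periods. Loads and prices are positive, and the constraint qualification [1, Assumption 1] holds on this box.

Suppose also that $1/\kappa\le\Lambda$, and that throughout $[0,1/\kappa]^N$ we have $\nabla\Psi<0$ and $f_l^\top y\in\operatorname{int}I_l$ for all $l$. Then the instance with one unit-capacity device type is $\kappa$-small.

Storage is permitted at every bus of this network. It is worthless outside $\{1,\dots,N\}$, so we identify placements with subsets of these $N$ buses.

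## IV. Approximability of Storage Placement

### A. Equivalence With Small-Set Expansion

We now state the main result. Randomized algorithms are required to succeed with probability at least $2/3$.

*Theorem 3 (Equivalence):* Fix $\kappa>0$. The following statements are equivalent.

1. For some $\epsilon>0$, a randomized polynomial-time algorithm finds an $(\alpha(\kappa)+\epsilon)$-optimal placement for every $\kappa$-small instance with $K=1$.
2. Statement 1 holds for instances with $T=2$.
3. For some $\eta\in(0,1/2)$, a randomized polynomial-time algorithm solves $\mathrm{SSE}(\eta)$.

*Corollary 1:* Under Hypothesis 1, for all $\kappa,\epsilon>0$, it is NP-hard to achieve the ratio $\alpha(\kappa)+\epsilon$ on $\kappa$-small instances, even with $K=1$ and $T=2$.

Under this hypothesis, therefore, the small storage condition alone gives a threshold of exactly $1/2$. Moreover, statement 3 does not involve $\kappa$. For one device type, an improvement at any single value of $\kappa$ would give an improvement at every value.

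*Remark 1 (Economic interpretation):* At $\kappa=1$, an isolated device can just erase its own price spread, and it then delivers half of its first-order value. Complementary devices restore one another's spreads. A placement of such devices recovers nearly all of its first-order value only if nearly all the complements of its members are also in the placement. This is what it means for a set to be nonexpanding. The two-bus counterexample to submodularity in [1] shows the same complementarity for a single pair.

To prove that statement 3 implies statement 1, we must extract a graph from an arbitrary dispatch Hessian. Condition (3) bounds the spectral norm of the negative part of the Hessian, but its row sums may still be large. The next lemma removes this obstacle without knowledge of the set being sought.

*Lemma 2 (Pruning):* Let $C$ be symmetric and entrywise nonnegative, with spectral norm at most one, and let $0<\xi<1/11$. One can compute in polynomial time a symmetric matrix $P$, with $0\le P\le C$ entrywise and row sums at most one, such that for every $k$ and every set $O$ with $|O|\le k$,

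$$C[O]\ge(1-\xi^3)k\quad\Longrightarrow\quad P[O]\ge(1-11\xi)k.$$

### B. Bounds Without the Expansion Hypothesis

If P ≠ NP, Theorem 1 already has the right order of magnitude for both large and small $\kappa$.

*Theorem 4:* The following hold for $K=1$ and $T=2$.

1. For all $\kappa>1$ and $\epsilon>0$, it is NP-hard to achieve the ratio $1/\kappa+\epsilon$ on $\kappa$-small instances.
2. There is an absolute constant $\gamma>0$ such that, for all $\kappa\le1$, it is NP-hard to achieve the ratio $1-\gamma\kappa$ on verified $\kappa$-small instances.

### C. Submodular Instances and Their Verification

We turn to the two algorithms of [1].

*Theorem 5 (Optimality of the greedy guarantee):* For every $\epsilon>0$, it is NP-hard to achieve the ratio $1-1/e+\epsilon$ on verified instances with $K=1$, $T=2$, and no restriction on $\kappa$.

*Theorem 6 (Threshold for verification):* Fix $\kappa>1$. For $\kappa$-small instances with $K=1$ and $T=2$, it is coNP-hard to decide whether $V$ is submodular. It is also coNP-hard to decide whether the instance is verified.

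For $\kappa\le1$, a single Hessian answers both questions. Thus efficient verification is lost as soon as the devices may exceed the small storage limit by any fixed percentage.

*Remark 2:* Suppose that $K=1$ and that the instance is both verified and $1$-small. Then $V(S)$ is the total weight of the edges meeting $S$ in a graph with edge weights $A_{ij}$ and loop weights $a_i-A_{ii}/2-\sum_{j\ne i}A_{ij}$. The loop weights are nonnegative by (3). The $0.92$-approximation for weighted maximum $k$-vertex cover [13, Corollary 3] therefore applies. We do not determine the exact threshold for this subclass.

## V. Conclusion

When submodularity is not assumed, the scale factor computed by the small storage test determines the approximability of storage placement, provided that small-set expansion is hard. For one device type and fixed $\kappa$, hardness of the search problem is both necessary and sufficient for price ranking to be optimal. The general greedy guarantee of [1] and its range of efficient verification are also best possible unless P = NP. Our hard networks are meshed and have widely varying parameters, so better guarantees may hold for restricted topologies.

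## Appendix A: Proofs for Section III

*Proof of Lemma 1:* By Definition 1, $v$ is quadratic on $\mathcal X/\kappa$. Concavity gives $A\succeq0$, and monotonicity gives $a-Ax\ge0$ on this box. To obtain (3), take $x_j=\bar x^{\max}/\kappa$ when $A_{ij}>0$ and $x_j=0$ otherwise. The coefficients can be interpolated from $O(n^2)$ values of $v$, and convex quadratic programs can be solved exactly in polynomial time [14]. ∎

*Proof of Theorem 1:* The upper bound follows from concavity. For $x\in\mathcal X$, (3) gives $x^\top Ax\le\kappa a^\top x$. Since $\tau x\le x$ and $\tau x\in\mathcal X/\kappa$,

$$v(x)\ge v(\tau x)\ge(\tau-\kappa\tau^2/2)\,a^\top x=\alpha(\kappa)\,a^\top x.$$

Maximizing $a^\top x$ over feasible placements is a knapsack problem. Sorting solves it when $K=1$, and it has a fully polynomial approximation scheme in general [15]. ∎

*Proof of Theorem 2:* We build the network, exhibit a family of operating points, and check their optimality.

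*Step 1: A matrix decomposition.* Let $M=N+m$ and $z=(y,w)\in\mathbb R^M$. The quadratic form

$$q(z):=y^\top Ay+\sum_l(f_l^\top y-w_l)^2$$

is positive definite, and $\Psi(y)$ is the minimum of $\phi(z):=\frac12q(z)-a^\top y$ over $w\in\prod_lI_l$. Choose $\sigma>0$ so small that $q(z)=z^\top Wz+\sigma\|w\|^2$ with $W\succ0$.

Index $\mathbb R^{M+1}$ by $0,\dots,M$, and let $G=\operatorname{diag}(0,2W^{-1})$. The matrix $G+\mathbf 1\mathbf 1^\top$ is positive definite. For small $\mu_0>0$, an $LDL^\top$ factorization therefore gives

$$G+\mathbf 1\mathbf 1^\top-\mu_0I=\sum_{j=0}^M\delta_jh_jh_j^\top,\qquad\delta_j>0.$$

Choose $R>\max_j\|h_j\|_\infty$. For each $\nu=(j,\pm)$, set

$$\omega_\nu=\mathbf 1^\top(R\mathbf 1\pm h_j),\qquad p_\nu=(R\mathbf 1\pm h_j)/\omega_\nu,\qquad\mu_\nu=\delta_j\omega_\nu^2/2.$$

Each $p_\nu$ is a positive probability vector, and

$$E:=\mu_0I+\sum_\nu\mu_\nu p_\nu p_\nu^\top=G+\Big(1+R^2\sum_j\delta_j\Big)\mathbf 1\mathbf 1^\top.$$

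The entries of $\pi(z):=\frac12(-\mathbf 1^\top Wz,\;Wz)$ sum to zero. Hence

$$E\pi(z)=(0,z). \tag{6}$$

*Step 2: The network.* All linear cost coefficients are zero. There are three kinds of buses.

- *Core buses* $0,\dots,M$ have $Q=1/\mu_0$. For each $i\ge1$, a *feeder* $(0,i)$ has capacity one and susceptance $\chi$.
- Each *relay bus* $\nu$ has $Q=1/\mu_\nu$. It is joined to each core bus $i$ by a line of susceptance $p_{\nu,i}$.
- For each hinge $l$, a *leaf bus* $l'$ has $Q=\sigma/2$. The line $(N+l,l')$ has susceptance one and capacity equal to half the length of $I_l$.

*Step 3: Operating points.* Let $s_1=1$ and $s_2=-1$, and let $\bar w_l$ be the midpoint of $I_l$. Reference prices $\lambda_1^\circ,\lambda_2^\circ\in\mathbb R^{M+1}$ will be chosen in Step 4. For each $z$, define the core, relay, and leaf prices by

$$\lambda_t=\lambda_t^\circ+s_t\pi(z),\qquad\lambda_{\nu,t}=p_\nu^\top\lambda_t,\qquad\lambda_{l',t}=\lambda^\circ_{N+l,t}-s_t\sigma w_l/2.$$

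Each generator produces its price divided by its $Q$. Set $u_{i,t}=-s_ty_i$ for $1\le i\le N$, and $u=0$ elsewhere. The angles are

$$\theta_{0,t}=1/\chi,\quad\theta_{i,t}=0\ \ (1\le i\le M),\quad\theta_{\nu,t}=s_t\mu_\nu p_\nu^\top\pi(z),\quad\theta_{l',t}=-s_t(w_l-\bar w_l).$$

Define the loads so that power balances at $z=0$.

Power then balances for every $z$. At a relay or a leaf, the change in generation equals the change in outflow. At a core bus $i$, the change in generation plus the change in inflow from relays is $s_t(E\pi(z))_i$. By (6), this is zero for $i=0$ and $s_tz_i$ otherwise, which is exactly the additional withdrawal by the storage device or leaf at $i$.

Every feeder is at capacity. The flow into leaf $l'$ is $s_t(w_l-\bar w_l)$, which is within capacity exactly when $w_l\in I_l$.

*Step 4: Constants.* Let $z$ range over $[0,\Lambda]^N\times\prod_lI_l$. Let $\Delta\ge1$ bound $\|a\|_\infty$, $\|\pi(z)\|_\infty$, and $\sigma\|w\|_\infty/2$ on this range. Choose $D>3\Delta/\min_\nu p_{\nu,0}$.

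Let the reference spread $\lambda^\circ_{i,2}-\lambda^\circ_{i,1}$ equal $a_i$ for $1\le i\le N$, and $-D$ at the other core buses. At a relay, the actual spread is at most $-Dp_{\nu,0}+3\Delta<0$. At every other bus outside $\{1,\dots,N\}$, it is at most $-D+2\Delta<0$.

Raise the reference prices of buses $1,\dots,M$ by one constant, so that $\lambda_{i,t}-\lambda_{0,t}\ge1$ throughout the range. Then choose $\chi$ so large that

$$\beta_{i,t}:=\lambda_{i,t}-\lambda_{0,t}+\chi^{-1}\sum_\nu p_{\nu,i}(\lambda_{i,t}-\lambda_{\nu,t})>0,\qquad 1\le i\le M. \tag{7}$$

Next, add one large constant to all reference prices. This makes all prices and loads positive and changes no price difference. Finally, give the relay lines capacities strictly above every flow magnitude that occurs in the range. All these numbers can be chosen with polynomial bit length.

*Step 5: Optimality.* Fix $x\in[0,\Lambda]^n$, and let $z$ minimize $\phi$ subject to $0\le y_i\le x_i$ and $w_l\in I_l$.

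With two periods and positive prices, (P1) asks each device to cycle an amount that maximizes that amount times the price spread. At a bus $1\le i\le N$, the spread is $a_i-(Wz)_i=-\partial\phi/\partial y_i$, so $y_i$ is such an amount. Elsewhere the spread is negative, and idling is optimal.

For (P2), give each leaf line the multiplier

$$\lambda_{l',t}-\lambda_{N+l,t}=-\tfrac12s_t\,\partial\phi/\partial w_l.$$

Optimality of $w_l$ gives the required sign, and the line contributes zero to the circulation. Give relay lines zero multipliers, and give feeders the multipliers (7). Conservation holds at a relay because its price is the weighted average of the core prices. It holds at buses $1,\dots,M$ by (7), and therefore also at the one remaining bus, $0$. Thus the operating point is optimal.

By (6), its cost is

$$\sum_{t=1}^2\Big(\tfrac12\lambda_t^\top E\lambda_t+\sigma^{-1}\sum_l\lambda_{l',t}^2\Big)=\text{const}-a^\top y+\tfrac12z^\top Wz+\tfrac\sigma2\|w\|^2=\text{const}+\phi(z).$$

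This proves (5).

Only feeders and leaf lines can be congested, and they form a tree. Flows on a tree can be prescribed independently through the angles, so the corresponding shift-factor rows are linearly independent. This is the constraint qualification.

Under the additional assumptions, $y_i=x_i$ and $w_l\in\operatorname{int}I_l$ for all $x\in[0,1/\kappa]^n$. The spreads are then strictly positive at buses $1,\dots,N$ and strictly negative elsewhere. Exactly the feeders are congested, and their multipliers are positive. The congestion pattern is therefore constant on this box. ∎

## Appendix B: Proofs for Section IV

*Proof of Lemma 2:* We rescale by a positive vector, in the spirit of the Doob transform. Let $\psi=((1+\xi^3)I-C)^{-1}\mathbf 1$. The Neumann series shows that $\psi>0$, and clearly $C\psi\le(1+\xi^3)\psi$.

Delete each entry $C_{ij}$ for which $\psi_i$ and $\psi_j$ differ by a factor greater than $1+\xi$. The remaining entries of row $i$ sum to at most $(1+\xi)(C\psi)_i/\psi_i\le(1+\xi)^2$. Let $P$ be the remaining matrix divided by $(1+\xi)^2$.

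For a set $O$ as in the statement, $\sum_{i,j\in O}C_{ij}\psi_j/\psi_i\le(1+\xi^3)k$. Symmetrizing and subtracting $C[O]$ gives

$$\sum_{i,j\in O}C_{ij}\frac{(\psi_i-\psi_j)^2}{2\psi_i\psi_j}\le2\xi^3k.$$

The fraction is at least $\xi^2/4$ for each deleted entry. Hence the deleted weight within $O$ is at most $8\xi k$, and $P[O]\ge(1-9\xi)k/(1+\xi)^2\ge(1-11\xi)k$. ∎

*Proof of Theorem 3 and Corollary 1:* Write $\alpha=\alpha(\kappa)$. Statement 1 clearly implies statement 2.

**Statement 2 implies statement 3.** Given a symmetric stochastic matrix $P$, apply Theorem 2 with no hinges and with

$$\Lambda=\max\{1,1/\kappa\},\qquad a=\mathbf 1,\qquad A=\kappa'\big((1+\eta)I-P\big),\qquad\kappa'=\frac{\kappa}{1+2\eta}.$$

We have $A\succ0$, and $Ay<\mathbf 1$ on $[0,1/\kappa]^N$. The instance is therefore $\kappa$-small.

If $|O|=k$ and $P[O]\ge(1-\eta)k$, then taking $y=\mathbf 1_O$ in (5) gives

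$$V(O)\ge(1-\kappa\eta)k. \tag{8}$$

For $0\le y\le\mathbf 1_S$ we have $y^\top Ay\ge\kappa'\|y\|^2-\kappa P[S]$. Also, $\alpha(\kappa')\le\alpha+(\kappa-\kappa')/2\le\alpha+\kappa\eta$. Hence every $S$ with $|S|\le k$ satisfies

$$V(S)\le(\alpha+\kappa\eta)k+\tfrac\kappa2P[S]. \tag{9}$$

We may assume that $\alpha+\epsilon\le1$. Fix a rational $\eta\le\min\{1/4,\epsilon/(3\kappa)\}$. If a set $O$ as above exists, then (8) and (9) force every $(\alpha+\epsilon)$-optimal placement $S$ to satisfy $P[S]>\eta k\ge\eta|S|$. Trying all budgets up to the given size bound therefore solves $\mathrm{SSE}(\eta)$.

For the corollary, take $k=\delta N$. In the second case of Hypothesis 1, every set of size at most $k$ has $P[S]\le\eta k$, because $P[\cdot]$ is monotone. So (8) and (9) give the required gap.

**Statement 3 implies statement 1.** A solver for $\eta$ also works for every smaller value, so take $\eta$ rational. Its answers can be checked, so repetition makes its failure probability negligible.

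Let $S_0$ consist of the $k\le n$ buses with the largest $a_i$. If $a(S_0)=0$, every feasible placement has value zero. Otherwise, scale $v$ so that $a(S_0)=1$. Every feasible $S$ then satisfies $V(S)\le a(S)\le1$.

Put $B=A/\kappa$. By Lemma 1, $B\succeq0$ and $\sum_jB_{ij}^+\le a_i$. Consequently,

$$\Gamma(S):=a(S)-B[S]\ge B^-[S]\ge0. \tag{10}$$

With $c:=\kappa\tau^2/2\le1/2$, define

$$F(S):=v(\tau\mathbf 1_S)=\alpha\,a(S)+c\,\Gamma(S).$$

Monotonicity and concavity give, for every set $S$,

$$0\le F(S)\le V(S)\le F(S)/\tau\le a(S)-c\,B[S]. \tag{11}$$

Fix the constants

$$\xi=c\eta^2/22,\qquad\zeta=\xi^3/13,\qquad\delta=c\zeta^4/128.$$

If $k<\delta^{-3}$, use exhaustive search. Otherwise, run all three procedures below and return the best feasible result. A procedure is abandoned if one of its steps fails or exceeds its time bound.

Let $O$ be an optimal placement. Define $h_i=a_i$ for $i\in S_0$, and $h_i=a_i-B_{ii}\ge0$ for $i\notin S_0$.

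*Case 1: $V(O)\le1-c\delta$.* By Theorem 1, $V(S_0)\ge\alpha\ge\alpha(1+c\delta)V(O)$.

In the other two cases, $V(O)>1-c\delta$. Then (11) implies

$$a(O)\ge1-\delta,\qquad B[O]\le\delta. \tag{12}$$

Since $V(O)\le1$, it suffices to find a feasible $S$ for which $F(S)$ exceeds $\alpha$ by a constant.

*Case 2: (12) holds and $h(O)\ge\zeta^2$.* Solve the convex program

$$\min\{z^\top Bz:\ 0\le z\le\mathbf 1,\ \ \mathbf 1^\top z\le k,\ \ a^\top z\ge1-\delta,\ \ h^\top z\ge\zeta^2\}.$$

Its value is at most $\delta$, because $\mathbf 1_O$ is feasible. Form $S$ by including each bus $i$ independently with probability $p_i=(1-\delta)z_i$. Then $\mathbb E\,a(S)\ge1-2\delta$, and

$$
\begin{aligned}
\mathbb E\,\Gamma(S)&=\sum_i\big(a_ip_i-B_{ii}p_i(1-p_i)\big)-p^\top Bp\\
&\ge\sum_{i\in S_0}a_ip_i^2+\sum_{i\notin S_0}h_ip_i-\delta\\
&\ge\Big(\sum_{i\in S_0}h_ip_i\Big)^2+\sum_{i\notin S_0}h_ip_i-\delta .
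\end{aligned}
$$

The last step uses the Cauchy–Schwarz inequality and $a(S_0)=1$. The two sums in the last line add up to at least $\zeta^2/2$, so one of them is at least $\zeta^2/4$. Hence $\mathbb E\,\Gamma(S)\ge\zeta^4/16-\delta$, and $\mathbb E\,F(S)\ge\alpha+5\delta$.

By Chebyshev's inequality, $\Pr(|S\setminus\{i\}|\ge k)\le1/(\delta^2k)\le\delta$ for each $i$. Using $F(S)\le a(S)$, independence, and $a^\top p\le a(S_0)=1$, we obtain

$$\mathbb E\big[F(S)\,\mathbb 1\{|S|>k\}\big]\le\delta\,a^\top p\le\delta.$$

The variable $F(S)\,\mathbb 1\{|S|\le k\}$ thus lies in $[0,1]$ and has mean at least $\alpha+4\delta$. It is at least $\alpha+2\delta$ with probability at least $2\delta$. A constant number of repetitions suffices.

*Case 3: (12) holds and $h(O)<\zeta^2$.* We first locate most of $O$ among buses with nearly equal marginal values. Since $a(O\cap S_0)<\zeta^2$, we have $a(O\setminus S_0)\ge1-2\zeta^2$. Every bus outside $S_0$ has $a_i\le\min_{j\in S_0}a_j\le1/k$. It follows that

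$$\min_{j\in S_0}a_j\ge\frac{1-2\zeta^2}{k}\ge\frac{1-\zeta}k,\qquad\sum_{i\in O\setminus S_0}\Big(\frac1k-a_i\Big)\le2\zeta^2. \tag{13}$$

Let $U=\{i\notin S_0:a_i\ge(1-\zeta)/k\}$, and split $O$ into $O'=O\cap U$ and $O''=O\setminus U$. By (13), at most $2\zeta k$ members of $O\setminus S_0$ lie outside $U$. Hence $a(O'')\le3\zeta$.

Positive semidefiniteness, (10), and (12) give

$$B[O']\le2B[O]+2B[O'']\le8\zeta.$$

Moreover, $\sum_{i\in O'}B_{ii}=a(O')-h(O')\ge1-5\zeta$. Therefore

$$B^-[O']=B^+[O']-B[O']\ge1-13\zeta=1-\xi^3.$$

Let $C$ be the restriction of $kB^-$ to $U$. For $y\ge0$ supported on $U$,

$$y^\top B^-y\le y^\top B^+y\le\sum_ia_iy_i^2\le\|y\|^2/k.$$

By the Perron–Frobenius theorem, $C$ has spectral norm at most one. Lemma 2 now yields a matrix $P\le C$ with row sums at most one and $P[O']\ge(1-\eta/2)k$.

We next accumulate a set $R\subseteq U$ by the usual method of repeated extraction, keeping $P[R]\ge\eta|R|/2$. Start with $R=\emptyset$, and repeat the following while $|R|<\eta k/4$.

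- Restrict $P$ to $U\setminus R$ and append $\lceil2k/\eta\rceil$ zero rows and columns. Call the result $P_0$. With $r=\mathbf 1-P_0\mathbf 1$, the matrix $\tilde P=P_0+rr^\top/(\mathbf 1^\top r)$ is symmetric and stochastic.
- The pair $(\tilde P,k)$ satisfies the promise of $\mathrm{SSE}(\eta)$, because $\tilde P[O'\setminus R]\ge P[O']-2|R|\ge(1-\eta)k$. The solver returns a set $Z$ with $1\le|Z|\le k$ and $\tilde P[Z]>\eta|Z|$.
- The rank-one term contributes at most $|Z|^2/(\mathbf 1^\top r)\le\eta|Z|/2$. Hence $Z'=Z\cap U$ is nonempty and satisfies $P[Z']>\eta|Z'|/2$. If $|Z'|\ge\eta k/4$, replace $R$ by $Z'$. Otherwise, add $Z'$ to $R$.

After at most $k$ rounds, $\eta k/4\le|R|\le k$. Thus $B^-[R]\ge P[R]/k\ge\eta^2/8$.

Complete $R$ to a set $S$ of size $k$ using buses of $S_0$. By (13) and the definition of $U$, we have $a(S)\ge1-\zeta$. By (10), we have $\Gamma(S)\ge\eta^2/8$. Hence

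$$F(S)\ge\alpha-\zeta+c\eta^2/8\ge\alpha+c\eta^2/16.$$

In all three cases, the gain over $\alpha$ is a positive constant that depends only on $\kappa$ and $\eta$. ∎

*Proof of Theorem 4:* For part 1, we reduce from set cover with $N$ sets and a bound $k\le N$. For each element $e$, let $D_e$ index the sets containing $e$. Fix a small rational $\delta\in(0,1)$, and let $L=2k/\delta$. Apply Theorem 2 with $\Lambda=1$, $A=\delta I$, and $a=\mathbf 1$. For each set $i$ and each element $e$, include a hinge with

$$\text{form } L\big(y_i-y(D_e)\big)\quad\text{and interval }\big[-L(N+1),\,L(1/\kappa+\delta)\big].$$

On $[0,1/\kappa]^N$, every form lies in the interior of its interval and $\nabla\Psi<0$. The instance is therefore $\kappa$-small.

If $S$ is a cover of size $k$, no hinge is active at $\mathbf 1_S$, so $V(S)\ge(1-\delta)k$. If no such cover exists, every feasible $S$ misses some element $e$. The minimizer $y$ in (5) then has $y(D_e)=0$. Since $\Psi(y)\le\Psi(0)=0$, each hinge term is at most $k$. Thus $y_i\le1/\kappa+\delta+\sqrt{2k}/L\le1/\kappa+2\delta$ for all $i$, and $V(S)\le(1/\kappa+2\delta)k$. Taking $\delta$ small proves part 1.

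For part 2, we use the following result [16]. There is $\gamma_0>0$ such that, given $k$ and a graph of maximum degree three, it is NP-hard to distinguish independence number at least $k$ from independence number at most $(1-\gamma_0)k$.

Let $G$ be the adjacency matrix. Apply Theorem 2 with no hinges, $\Lambda=1/\kappa$, $a=\mathbf 1$, and $A=\kappa(4I+G)/8\succ0$. Since $Ay\le\frac78\mathbf 1$ on $[0,1/\kappa]^N$, the instance is $\kappa$-small and verified. If $e(S)$ counts the edges within $S$, then

$$V(S)=(1-\kappa/4)|S|-\kappa\,e(S)/8.$$

By monotonicity, the optimum is attained with $|S|=k$. In the first case some such set has $e(S)=0$. In the second, all of them have $e(S)\ge\gamma_0k$. Take $\gamma=\gamma_0/9$. ∎

*Proof of Theorem 5:* Maximum coverage with $k$ sets is NP-hard to approximate within $1-1/e+\epsilon$, for every $\epsilon>0$ [8]. With $D_e$ as above, apply Theorem 2 with $\Lambda=1$, $A=\delta I$, and $a=2\delta\mathbf 1$. For each element, include a hinge with form $y(D_e)$ and interval $[1,N+1]$. On the unit box,

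$$\Psi(y)=\tfrac\delta2\|y\|^2-2\delta\mathbf 1^\top y+\tfrac12\sum_e\big((1-y(D_e))^+\big)^2.$$

Its gradient is negative, so $J$ equals $\Psi$ up to a constant. Its Hessian is entrywise nonnegative wherever it exists, so the instance is verified. Finally, $2V(S)$ equals the number of covered elements plus $3\delta|S|$. With $\delta=\epsilon/(6N)$, a ratio $1-1/e+\epsilon$ for placement gives a ratio $1-1/e+\epsilon/2$ for coverage. ∎

*Proof of Theorem 6:* We reduce from deciding whether a graph has an independent set of size $k$. Use one coordinate per vertex and two further coordinates $p$ and $q$. Let $\delta=\min\{1/10,(1-1/\kappa)/5\}$, and define $A\succ0$ by

$$y^\top Ay=\|y\|^2+\delta^2(k-\tfrac12)(y_p+y_q)^2+\sum_{\text{vertices } i}(y_i+y_q)^2.$$

Include the following hinges.

- For each vertex $i$: the form $y_i+\delta(y_p-y_q)$, with interval $[-2,1-2\delta]$.
- For each edge $ij$: the form $y_i+y_j+\delta(y_p+y_q)$, with interval $[-2,2-7\delta]$.

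Choose $a$ so large that $\nabla\Psi<0$ on the unit box, and apply Theorem 2 with $\Lambda=1$. Then $J$ equals $\Psi$ up to a constant. Since $1/\kappa\le1-5\delta$, every form lies in the interior of its interval on $[0,1/\kappa]^N$. The instance is therefore $\kappa$-small.

Away from the interval endpoints, the Hessian is $A+\sum_{l\text{ active}}f_lf_l^\top$. Its $(i,q)$ entries are at least $1-\delta$, and only the pair $(p,q)$ can give a negative entry. That entry is

$$\delta^2\big(k-\tfrac12-\#\{\text{active vertices}\}+\#\{\text{active edges}\}\big). \tag{14}$$

Suppose first that there is no independent set of size $k$. An active vertex has $y_i>1-3\delta$, so every edge between two active vertices is active. Deleting one endpoint of each such edge leaves an independent set of active vertices. The number of active vertices therefore exceeds the number of active edges by at most $k-1$, and (14) is positive. The instance is verified, and $V$ is submodular.

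Suppose instead that $Z$ is an independent set of size $k$. Set the vertex coordinates to $\mathbf 1_Z$. For all $y_p,y_q\in[0,1]$, exactly $k$ vertices and no edges are active, and no form is at an endpoint. Hence (14) equals $-\delta^2/2$, and integration over this square gives

$$V(Z\cup\{p,q\})-V(Z\cup\{p\})-V(Z\cup\{q\})+V(Z)=\delta^2/2>0.$$

So $V$ is not submodular, and the instance is not verified. ∎

## References

[1] J. Qin, I. Yang, and R. Rajagopal, "Submodularity of storage placement optimization in power networks," *IEEE Trans. Autom. Control*, 2019, doi: 10.1109/TAC.2018.2882489.

[2] S. Bose and E. Bitar, "Variability and the locational marginal value of energy storage," in *Proc. 53rd IEEE Conf. Decis. Control*, 2014, pp. 3259–3265.

[3] I. Yang, S. Burden, R. Rajagopal, S. S. Sastry, and C. J. Tomlin, "Approximation algorithms for optimization of combinatorial dynamical systems," *IEEE Trans. Autom. Control*, vol. 61, no. 9, pp. 2644–2649, 2016.

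[4] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint," *Oper. Res. Lett.*, vol. 32, pp. 41–43, 2004.

[5] M. Bucciarelli, S. Paoletti, E. Dall'Anese, and A. Vicino, "On the greedy placement of energy storage systems in distribution grids," in *Proc. Amer. Control Conf.*, 2020, pp. 1280–1285.

[6] R. Sun, E. Wei, and L. Yi, "Optimal battery placement in power grid," arXiv:2507.10123, 2025.

[7] K. Baker and H. Gangammanavar, "Locational marginal prices obey DC circuit laws," arXiv:2403.19032, 2024.

[8] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.

[9] G. Gallo and B. Simeone, "On the supermodular knapsack problem," *Math. Program.*, vol. 45, pp. 295–309, 1989.

[10] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," in *Proc. 42nd ACM Symp. Theory Comput.*, 2010.

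[11] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions between expansion problems," in *Proc. IEEE Conf. Comput. Complexity*, 2012; arXiv:1011.2586.

[12] R. Gandhi and G. Kortsarz, "On set expansion problems and the small set expansion conjecture," *Discrete Appl. Math.*, vol. 194, pp. 93–101, 2015.

[13] P. Manurangsi, "A note on Max k-Vertex Cover: Faster FPT-AS, smaller approximate kernel and improved approximation," arXiv:1810.03792, 2018.

[14] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, no. 5, pp. 223–228, 1980.

[15] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, no. 4, pp. 463–468, 1975.

[16] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. 26th Int. Colloq. Automata, Lang., Program.*, 1999.
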